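# EDGEWORTH EXPANSIONS OF FINITE POPULATION STATISTICS AND THE DISTANCE OF THE LINEAR PART FROM A LATTICE

Claude

*Autonomous unpublished manuscript*

We bound the error of the one-term Edgeworth expansion of a symmetric statistic of $n$ units drawn without replacement from $N$. The bound holds whenever the linear part is nonzero, has an absolute constant, and uses only second moments of the nonlinear part. Nonlattice and Cramér conditions are replaced by one explicit functional of the linear part. Let $n_*=\min\{n,N-n\}$. If $N\ge 2n_*^{3/2}$ and the normalized moments are bounded, this functional gives the exact order of the largest error among statistics with a prescribed linear part. Under moment assumptions we obtain a necessary and sufficient condition for all these statistics to have remainder $o(n_*^{-1/2})$. For the remainder $O(n_*^{-1})$ we obtain a condition that is sufficient for every sampling fraction and necessary when $n_*^{3/2}=O(N)$.

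*AMS subject classifications.* Primary 62E20; secondary 60F05, 62D05.

*Key words and phrases.* Edgeworth expansion, finite population, symmetric statistic, Hoeffding decomposition, Cramér condition, lower bound.

**1. Introduction.** Second order approximations for an asymptotically linear statistic are usually derived from Hoeffding's (1948) decomposition and a smoothness condition on its linear term. For independent observations the theory covers general symmetric statistics [van Zwet (1984), Bentkus, Götze and van Zwet (1997), Bloznelis and Götze (2022)]. Moment conditions have been reduced for statistics of fixed degree [Jing and Wang (2003), Jing, Liu, Wang and Zhou (2026)], and Cramér's condition has been relaxed for sums [Angst and Poly (2017), Bobkov (2018)]. For sampling without replacement, expansions are known for sample means [Robinson (1978), Babu and Singh (1985)], U-statistics [Kokic and Weber (1990), Bloznelis and Götze (2000)] and L-statistics [Čiginas (2011)].

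The most general finite population result known to us is Theorem 2 of Bloznelis and Götze (2001), whose second part is proved in Bloznelis and Götze (2002). Let $\rho(u)$ be one minus the modulus of the characteristic function of the standardized linear kernel. Under moment conditions, that theorem gives the remainder $o(n_*^{-1/2})$ if $\rho$ stays away from zero on compact subsets of $(0,\infty)$. It gives $O(n_*^{-1})$ if $\rho$ stays away from zero up to frequencies of order $\sqrt{n_*}$. This second part uses fourth moments of the linear and quadratic kernels, and differences of order four.

We ask how small $\rho$ may be. Suppose that the fourth moment of the linear kernel and the second moments of the second and third differences are bounded, in the natural normalization. We show that the error is then at most a constant times

$$\frac1{\sqrt{n_*}}\ \max_{u\ge1/\beta}\ \frac{u}{u^2+n_*\rho(u)},$$

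where $\beta$ is the standardized third absolute moment of the linear kernel. If $N\ge2n_*^{3/2}$, then for *every* such linear part some U-statistic of degree two attains this order. In particular, the remainder $O(n_*^{-1})$ needs only $\rho(u)\ge\epsilon u/\sqrt{n_*}$ for $1/\beta\le u\le\epsilon\sqrt{n_*}$. This allows populations that converge to a lattice distribution.

Section 2 collects the facts about the decomposition that we use. Section 3 states the upper and lower bounds. In Section 4 we deduce conditions for the two classical remainders, recover both parts of the theorem of Bloznelis and Götze under weaker assumptions, and give examples. The two bounds are proved in the Appendix.

**2. Hoeffding's decomposition.** The results quoted in this section are from Bloznelis and Götze (2001). Let $(X_1,\dots,X_N)$ be a uniformly random ordering of a population $\mathscr X$ of $N$ units. Let $T$ be a symmetric function of $X_1,\dots,X_n$, where $1\le n<N$. Put $p=n/N$, $q=1-p$ and $\tau^2=Npq$, so that $n_*/2\le\tau^2\le n_*$. Then

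$$T=\mathbf ET+U_1+\dots+U_{n_*},\qquad U_j=\sum_{i_1<\dots<i_j\le n}g_j(X_{i_1},\dots,X_{i_j}).$$

The $U_j$ are uncorrelated. Each symmetric kernel $g_j$ sums to zero when one argument runs over the units different from the other arguments. We say that $T$ has degree at most $k$ if $U_j=0$ for $j>k$. This is the case when $T$ is a sum of functions of at most $k$ observations. With $\sigma_j^2=\mathbf Eg_j^2(X_1,\dots,X_j)$, and $n_*\ge2$ in the second formula,

$$\mathbf{Var}\,U_1=\frac{N\tau^2\sigma_1^2}{N-1},\qquad \mathbf{Var}\,U_2=\frac{\binom n2\binom{N-n}2}{\binom{N-2}2}\sigma_2^2\ge\frac{\tau^4\sigma_2^2}{8}.\tag{2.1}$$

Regarded as a statistic of the complementary sample, $T$ has kernels $(-1)^jg_j$. We call this duality.

Let $D^iT$ be $T$ minus its value with $X_i$ replaced by $X_{n+i}$. Put

$$\mathbb D_j=D^1\cdots D^j,\qquad \delta_j=n_*^{2j-2}\,\mathbf E(\mathbb D_jT)^2,$$

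and set $g_j=0$ and $\delta_j=0$ for $j>n_*$. Theorem 1 of the cited paper states that, for $1\le k<n_*$,

$$\mathbf E(T-\mathbf ET-U_1-\dots-U_k)^2\le n_*^{k+1}\,\mathbf E(\mathbb D_{k+1}T)^2.\tag{2.2}$$

For $k\ge n_*$ the left side is zero. Lemma 2 of that paper and its proof give

$$\mathbf E(\mathbb D_iT)^2=\sum_{j=i}^{n_*}2^i\frac{[j]_i\,[N-j+1]_i}{[n]_i\,[N-n]_i}\,\mathbf{Var}\,U_j,$$

where $[a]_i=a(a-1)\cdots(a-i+1)$. The term $j=i$ equals $\mathbf E(\mathbb D_iU_i)^2\le4^i\sigma_i^2$. Passing from $i$ to $i+1$ multiplies every other term by at least $2/n_*$. Hence

$$\delta_i\le4^in_*^{2i-2}\sigma_i^2+\delta_{i+1}/n_*.\tag{2.3}$$

**3. Bounds for the remainder.** Assume that $\sigma_1>0$. Write $z=g_1/\sigma_1$, $Z=z(X_1)$ and $\tilde\sigma^2=\mathbf{Var}\,T$. The one-term expansion is

$$G(x)=\Phi(x)-\frac{(q-p)\alpha+3\kappa}{6\tau}\Phi^{(3)}(x),$$

where $\Phi$ is the standard normal distribution function and

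$$\alpha=\mathbf EZ^3,\qquad\kappa=\sigma_1^{-3}\tau^2\,\mathbf Eg_2(X_1,X_2)g_1(X_1)g_1(X_2).$$

Its errors under the two usual standardizations are

$$\Delta=\sup_x|\mathbf P\{T-\mathbf ET\le x\tilde\sigma\}-G(x)|,\qquad\Delta_1=\sup_x|\mathbf P\{T-\mathbf ET\le x\sigma_1\tau\}-G(x)|.$$

The moments enter our bounds through

$$\beta=\mathbf E|Z|^3,\qquad\ell=\frac{\mathbf E|Z|^3\min\{|Z|,\sqrt{n_*}\}}{n_*},\qquad\Gamma(T)=\beta^2+\frac{n_*\delta_2}{\sigma_1^2\tau^2}+\frac{\sqrt{n_*\delta_3}}{\sigma_1\tau}.$$

The distance of the linear part from a lattice enters through

$$\rho(u)=1-|\mathbf Ee^{iuZ}|,\qquad\lambda(\Gamma)=\max_{u\ge1/\beta}\frac{u}{u^2+n_*\rho(u)/\Gamma}.$$

For $\Gamma\ge1$ we have

$$\lambda(1)\le\lambda(\Gamma)\le\min\{\beta,\Gamma\lambda(1)\},\qquad\text{and}\qquad\lambda(\Gamma)\ge\tfrac12\sqrt{\Gamma/n_*}\quad\text{if }\Gamma\le n_*.\tag{3.1}$$

For the last inequality take $u=\sqrt{n_*/\Gamma}$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

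THEOREM 1. *For every symmetric statistic with $\sigma_1>0$ and every $\Gamma\ge\Gamma(T)$,*

$$\max\{\Delta,\Delta_1\}\le C\Big(\ell+\frac\Gamma{n_*}+\frac{\lambda(\Gamma)}{\sqrt{n_*}}\Big).\tag{3.2}$$

THEOREM 2. *There are absolute constants $n_0$ and $C_0\ge1$ with the following property. Let $n_*\ge n_0$, let $g_1$ be any nonzero centered function on $\mathscr X$, and let $\beta^2\le\Gamma\le n_*$. Suppose that $u\ge1/\beta$ satisfies*

$$n_*^2\rho(u)\le\Gamma Nu^2.\tag{3.3}$$

*Then some statistic $T$ of degree at most two, with linear kernel $g_1$ and $\Gamma(T)\le C_0\Gamma$, satisfies*

$$\min\{\Delta,\Delta_1\}\ge\frac c{\sqrt{n_*}}\cdot\frac u{u^2+n_*\rho(u)/\Gamma}.\tag{3.4}$$

Both proofs are in the Appendix. At a point $u$ where $\lambda(\Gamma)$ is attained we have $n_*\rho(u)\le\Gamma u/\lambda(\Gamma)\le\Gamma u^2\beta/\lambda(\Gamma)$. So the right side of (3.4) can be made equal to $c\lambda(\Gamma)/\sqrt{n_*}$ whenever

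$$n_*/N\le\lambda(\Gamma)/\beta.\tag{3.5}$$

By (3.1), this holds for every linear part if $N\ge2n_*^{3/2}$.

COROLLARY 1. *Let $\mathbf EZ^4\le K$, $n_*\ge\max\{n_0,K\}$ and $N\ge2n_*^{3/2}$. Then*

$$c\,\frac{\lambda(1)}{\sqrt{n_*}}\le\sup_T\Delta\le CK\frac{\lambda(1)}{\sqrt{n_*}},$$

*where the supremum is over symmetric statistics with linear kernel $g_1$ and $\Gamma(T)\le C_0K$.*

PROOF. We have $\beta^2\le K$ and $\ell\le K/n_*$. Apply Theorem 1 with $\Gamma=C_0K$ and Theorem 2 with $\Gamma=K$, and use (3.1). □

**4. Applications.** Consider a sequence of populations, sample sizes and linear kernels with $n_*\to\infty$, scaled so that $\sigma_1\tau=1$. Call a sequence of symmetric statistics with these linear kernels *regular* if $\delta_2+\delta_3=O(n_*^{-1})$. For U-statistics and smooth functions of sample means, the $\delta_j$ are estimated in Examples 1 and 2 of Bloznelis and Götze (2001). Everything in this section also holds for $\Delta_1$.

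COROLLARY 2. (i) *Let $|Z|^3$ be uniformly integrable. Then $\Delta=o(n_*^{-1/2})$ for every regular sequence if and only if*

$$n_*\min_{1/\beta\le u\le B}\rho(u)\to\infty\qquad\text{for every }B\ge1.\tag{4.1}$$

(ii) *Let $\mathbf EZ^4$ be bounded. Then $\Delta=O(n_*^{-1})$ for every regular sequence if, for some $\epsilon>0$ and all large $n_*$,*

$$\rho(u)\ge\epsilon u/\sqrt{n_*}\qquad\text{for }1/\beta\le u\le\epsilon\sqrt{n_*}.\tag{4.2}$$

*If $n_*^{3/2}=O(N)$, condition* (4.2) *is also necessary for this conclusion.*

PROOF. In both parts $\beta$ is bounded, so a sequence is regular exactly when $\Gamma(T)$ is bounded.

(i) Uniform integrability gives $\ell=o(n_*^{-1/2})$. Sufficiency follows from Theorem 1 and

$$\lambda(\Gamma)\le\max\Big\{\frac1B,\ \frac{B\Gamma}{n_*\min_{[1/\beta,B]}\rho}\Big\}.\tag{4.3}$$

If (4.1) fails, then along a subsequence there are $u\in[1/\beta,B]$ with $n_*\rho(u)$ bounded. For a large fixed $\Gamma$ we have $n_*\rho(u)\le\Gamma u^2$. Theorem 2 then gives regular statistics with $\Delta\ge c/(B\sqrt{n_*})$ along the subsequence.

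(ii) Condition (4.2) implies $\lambda(1)\le1/(\epsilon\sqrt{n_*})$, so it is sufficient. Conversely, $\lambda(1)\le K/\sqrt{n_*}$ implies (4.2) with $\epsilon=1/(2K)$. Thus, if (4.2) fails, $\sqrt{n_*}\lambda(1)\to\infty$ along a subsequence. Fix $\Gamma\ge\sup\beta^2$. When $n_*^{3/2}=O(N)$, inequality (3.5) eventually holds along the subsequence, and Theorem 2 gives regular statistics with $n_*\Delta$ unbounded. □

For larger sampling fractions we prove only the sufficiency of (4.2). Necessity always refers to the whole regular class, and an individual statistic may have a smaller error.

*Comparison with the earlier theorem.* Theorem 2 of Bloznelis and Götze (2001) assumes that $\tilde\sigma$ is bounded away from zero. We read its smoothness conditions as holding along the whole sequence.

Its first part assumes that $\rho$ is bounded away from zero on compact subsets of $(0,\infty)$ and that $\delta_3=o(n_*^{-1/2})$. It also assumes bounded moments of order $3+\delta$ for $n_*^{1/2}g_1$ and of order $2+\delta$ for $n_*^{3/2}g_2$. By (2.2) and (2.3), these imply that $\delta_2=O(n_*^{-1})$ and that $\sigma_1\tau$ is of order one. Under the same nonlattice condition, (3.2) and (4.3) give $\Delta=o(n_*^{-1/2})$ as soon as

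$$|Z|^3\text{ is uniformly integrable},\qquad\delta_2=o(n_*^{-1/2}),\qquad\delta_3=o(1).$$

Its second part assumes that $\rho$ is bounded away from zero on $[\epsilon,\tau]$ for each $\epsilon>0$ and that $\delta_4=O(n_*^{-1})$. It also assumes bounded fourth moments for $n_*^{1/2}g_1$ and $n_*^{3/2}g_2$, and a bounded second moment for $n_*^{5/2}g_3$. By (2.3), such a sequence is regular after rescaling. Corollary 2(ii) therefore contains this part, with (4.2) in place of the Cramér type condition and without the fourth moment of $g_2$ or fourth differences.

Theorem 1 also shows how the error depends on the constant in Cramér's condition.

COROLLARY 3. *Let $n_*\ge2$, $\sigma_1>0$ and $\rho_*=\min_{[1/\beta,\tau]}\rho>0$. Then*

$$\Delta\le\frac C{n_*}\Big(\mathbf EZ^4+\Gamma(T)+\sqrt{\Gamma(T)/\rho_*}\Big).$$

PROOF. The ratio defining $\lambda(\Gamma)$ is at most $\frac12\sqrt{\Gamma/(n_*\rho_*)}$ for $u\le\tau$, and at most $1/\tau$ for $u>\tau$. □

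In the two examples below $n\le N/2$, and $z$ is the standardization of scores whose standard deviation is denoted by $s$. We use the elementary relation

$$1-\Big|\frac1M\sum_{k=0}^{M-1}e^{ivk/M}\Big|\asymp\min\{v^2,1\},\qquad|v|\le\pi M,\quad M\ge2.$$

EXAMPLE 1 (Perturbed binary scores). Let $N=2M$ and $0<h\le1$. Take the scores $a+hk/M$, where $a\in\{0,1\}$ and $0\le k<M$. Then $|Z|\le2$, $\rho(2\pi s)\le Ch^2$, and $\rho(u)\ge c\min\{h^2u^2,1\}$ for $0\le u\le\sqrt n$. Hence

$$\lambda(1)\asymp(1+nh^2)^{-1}+n^{-1/2}.$$

All regular sequences have remainder $o(n^{-1/2})$ exactly when $h\sqrt n\to\infty$. They have remainder $O(n^{-1})$ as soon as $h\ge n^{-1/4}$. Both smoothness conditions of the earlier theorem fail whenever $h\to0$.

EXAMPLE 2 (The power of $\rho_*$). Fix $0<\epsilon<1/2$, and put $M=\lceil\epsilon N\rceil$ and $H=\lceil\sqrt{\epsilon n}\,\rceil$. Give $M$ units the scores $k/M$, $0\le k<M$. Spread the other units as evenly as possible over the scores $k/H$, $0\le k<H$. As $n\to\infty$ we have $s^2\to1/12$, and eventually $|Z|\le2$ and $\rho_*\ge c\epsilon$.

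At $u=2\pi Hs$ we eventually have $n\rho(u)\le3\epsilon n\le u^2$. Theorem 2 with $\Gamma=4$ gives statistics with $\Gamma(T)\le4C_0$ and $\Delta\ge c/(n\sqrt\epsilon)$. So the exponent $1/2$ of $1/\rho_*$ in Corollary 3 cannot be lowered, whatever the sampling fraction.

## APPENDIX

Several tools come from earlier work. Conditioning on all observations outside a block follows van Zwet (1984). Prawitz's (1972) inequality with a data dependent cut-off was used by Bentkus, Götze and van Zwet (1997) and by Bloznelis and Götze (2000, 2002). Jing, Liu, Wang and Zhou (2026) combine that inequality with a submartingale controlling the conditional linear part. Here the cut-off is lowered step by step as the sample is revealed, and the costs of the steps are summed. The construction for Theorem 2 develops the counterexample of Bentkus, Götze and van Zwet (1997), in which a quadratic term creates a lattice structure.

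Duality leaves $G$, $\rho$, $\ell$ and $\Gamma(T)$ unchanged, so we assume that $n\le N/2$. We also normalize so that $\mathbf ET=0$ and $\sigma_1\tau=1$. The frequencies $t$ and $u$ are always related by $t=\tau u$, so $tg_1=uz$. For $\Gamma\ge\Gamma(T)$, formulas (2.1), (2.2) and the Cauchy–Schwarz inequality give

$$\tau^4\sigma_2^2/8\le\mathbf EU_2^2\le\Gamma/n,\qquad|\alpha|+|\kappa|\le C\sqrt\Gamma,\qquad1\le\tilde\sigma^2\le1+C\Gamma/n.\tag{A.1}$$

Thus $|G|\le C(1+\sqrt{\Gamma/n})$, and Theorem 1 is trivial for $\Gamma>n/4$. Until the end of its proof we assume that $\Gamma\le n/4$. Then $|xG'(x)|\le C$, so $\Delta\le\Delta_1+C\Gamma/n$ and it suffices to bound $\Delta_1$.

Put

$$\mu=\lambda(\Gamma)+\Gamma/\sqrt n,\qquad\Lambda=\mu/\sqrt n,\qquad S_*=\tau/(2\mu).$$

We must show that $\Delta_1\le C(\ell+\Lambda)$. Note that $1\le\beta\le\sqrt\Gamma$ and $\Gamma/\sqrt n\le\mu\le2\sqrt\Gamma$. We always have $\rho(u)\le u^2/2$. Taylor's formula and the definition of $\lambda$ give, respectively,

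$$\rho(u)\ge\frac{u^2}3\quad\Big(|u|\le\frac1\beta\Big),\qquad\rho(u)\ge\frac{\Gamma|u|}{2\mu n}\quad\Big(\frac1\beta\le|u|\le\frac1{2\mu}\Big).\tag{A.2}$$

For $\mathscr Y\subset\mathscr X$ write $\|f\|_{\mathscr Y}^2=N^{-1}\sum_{x\in\mathscr Y}|f(x)|^2$. For real $f$ define

$$d_{\mathscr Y}(f)^2=\min_{|\omega|=1}\|e^{if}-\omega\|_{\mathscr Y}^2=\frac2N\Big(|\mathscr Y|-\Big|\sum_{x\in\mathscr Y}e^{if(x)}\Big|\Big).\tag{A.3}$$

The functional $d_{\mathscr Y}$ is even and subadditive, and $d_{\mathscr Y}(f)\le\|f\|_{\mathscr Y}$. Also $d_{\mathscr X}(uz)=\sqrt{2\rho(u)}$.

LEMMA 1. *Let $y_*=\mu^2/\Gamma$ and $\varepsilon(y)=\sqrt y+\min\{y/y_*,y_*/y\}^{1/2}$. For each $c>0$ there is $C$, depending only on $c$, such that for $0<y\le1$,*

$$\int_{|t|\le S_*}e^{-cyn\rho(u)}dt\le C\frac{\varepsilon(y)}y,\qquad\frac{\Gamma y^2}n\int_{|t|\le S_*}|t|e^{-cyn\rho(u)}dt\le C\Lambda\varepsilon(y),\tag{A.4}$$

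$$\int_{\tau/\beta\le|t|\le S_*}e^{-cn\rho(u)}dt\le C\mu/\sqrt\Gamma.\tag{A.5}$$

PROOF. We use the subadditivity of $\sqrt\rho$, as in the theory of concentration functions [Halász (1977)]. Let $u_0$ minimize $\rho$ on a closed interval $I$ of length at most $1/\beta$. For $u\in I$ we have $(u-u_0)^2/3\le\rho(u-u_0)\le4\rho(u)$. Hence $\int_Ie^{-a\rho(u)}du\le Ca^{-1/2}$ for all $a>0$.

Split $[1/\beta,1/(2\mu)]$ at the points $l/\beta$. On each piece apply the last bound to one half of the exponent and (A.2) to the other half. For $k=0,1$ this gives

$$\begin{aligned}\int_{\tau/\beta\le|t|\le S_*}|t|^ke^{-cyn\rho(u)}dt&\le\frac{C\tau^{k+1}}{\sqrt{yn}}\sum_{1\le l\le\beta/\mu}\Big(\frac l\beta\Big)^k\exp\Big\{-\frac{cy\Gamma l}{4\beta\mu}\Big\}\\&\le C\beta n^{k/2}y^{-1/2}\big(\mu^{-1}\min\{1,y_*/y\}\big)^{k+1}.\end{aligned}$$

The case $k=0$, $y=1$ yields (A.5). By (A.2), the integral over $|t|\le\tau/\beta$ is at most $Cy^{-(k+1)/2}$. Now (A.4) follows from $\beta\le\mu/\sqrt{y_*}$ and $\Gamma/n\le\Lambda$. □

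Drawing part of the sample may remove the units that keep the population away from a lattice. The next lemma controls this effect.

LEMMA 2. *Let $\mathscr Y$ be a uniformly random subset of $\mathscr X$ of a given size, at least $N/2$. Let $\mathscr D(t)$ be the event $d_{\mathscr Y}(uz)<\frac14\sqrt{2\rho(u)}$. Then*

$$\int_{1\le|t|\le S_*}\sqrt{\mathbf P(\mathscr D(t))}\,dt\le\frac{C\mu}{\sqrt\Gamma},\qquad\int_{1\le|t|\le S_*}\sqrt{\frac{\mathbf P(\mathscr D(t))}{|t|}}\,dt\le C\sqrt\Lambda.\tag{A.6}$$

PROOF. Put $D=\sqrt{2\rho(u)}$, which we may assume positive. Let $\omega_0$ attain the minimum in $d_{\mathscr X}(uz)$. If $\|e^{iuz}-\omega\|_{\mathscr Y}<D/4$, then $|\omega-\omega_0|\le\sqrt2(D+D/4)\le2D$. The arc $\{|\omega|=1,\ |\omega-\omega_0|\le2D\}$ has a $D/4$-net of at most $C$ points. On $\mathscr D(t)$, some point $\omega$ of the net satisfies $\|e^{iuz}-\omega\|_{\mathscr Y}\le D/2$.

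Fix a point $\omega$ of the net. Let $h=|e^{iuz}-\omega|^2$, and let $h_1$ and $h_2$ be the population means of $h$ and $h^2$. Since $h_1\ge D^2$, the last event implies $\sum_{\mathscr Y}h\le|\mathscr Y|h_1/2$. By Theorem 4 of Hoeffding (1963), the expectation of a convex function of a sample sum is no larger without replacement than with replacement. Hence, for $a>0$,

$$\mathbf E\exp\Big\{-a\sum_{\mathscr Y}h\Big\}\le\exp\{|\mathscr Y|(-ah_1+a^2h_2/2)\}.$$

Markov's inequality with $a=h_1/(2h_2)$ bounds the probability of the event by $\exp\{-Nh_1^2/(16h_2)\}$.

Since $h\le4$, we obtain $\mathbf P(\mathscr D(t))\le Ce^{-cn\rho(u)}$ for all $t$. Now let $|u|\le1/\beta$. Since $D\le|u|$, we have $|\omega_0-1|\le2|u|$ and $|\omega-1|\le4|u|$. Thus $h^2\le2h^{3/2}\le C|u|^3(1+|z|^3)$, so $h_2\le C\beta|u|^3$. Also $h_1\ge2u^2/3$. In this range, therefore, $\mathbf P(\mathscr D(t))\le Ce^{-cn|u|/\beta}$.

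The range $|t|\le\tau/\beta$ contributes at most $C\beta/\sqrt n\le C\min\{\mu/\sqrt\Gamma,\sqrt\Lambda\}$ to each integral. By (A.5), the other range contributes at most $C\mu/\sqrt\Gamma$ to the first and $C(\beta/\tau)^{1/2}\mu/\sqrt\Gamma\le C\sqrt\Lambda$ to the second. □

LEMMA 3. *Let $Y_1,\dots,Y_m$ be drawn without replacement from a population $\mathscr Y$ of size $M\ge2m$. Let $f$ be a real function on $\mathscr Y$ and $\varphi=\mathbf Ee^{if(Y_1)}$. For symmetric statistics $P_1,P_2$ of degree at most two,*

$$\Big|\mathbf EP_1P_2\exp\Big\{i\sum_{k\le m}f(Y_k)\Big\}\Big|\le C(\mathbf EP_1^2\,\mathbf EP_2^2)^{1/2}e^{-cm(1-|\varphi|)}.$$

PROOF. The case $m=1$ is trivial, so let $m\ge2$. In this proof $p=m/M$ and $q=1-p$. Let $\xi_x$ indicate that $x$ is sampled, and put $\eta_x=\xi_x-p$. Write $\mathbf E^*$ for the expectation under which the $\xi_x$ are independent Bernoulli variables with mean $p$. Under this law $\sum\xi_x=m$ has probability $b\ge c/\sqrt m$. As in Erdős and Rényi (1959), every function $F$ of the indicators satisfies

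$$\mathbf EF=\frac1{2\pi b}\int_{-\pi}^{\pi}\mathbf E^*F\exp\Big\{i\theta\sum_x\eta_x\Big\}\,d\theta.\tag{A.7}$$

Let $P$ have degree at most two, with kernels $h_1,h_2$. Because the kernels sum to zero,

$$P=\mathbf EP+\sum_xh_1(x)\eta_x+\sum_{\{x,y\}}h_2(x,y)\eta_x\eta_y.$$

We use this polynomial to define $P$ for arbitrary indicators. It is the harmonic extension used by Filmus, Kindler, Mossel and Wimmer (2018). Its monomials are orthogonal under $\mathbf E^*$, and comparison with (2.1) gives $\mathbf E^*P^2\le4\mathbf EP^2$.

The function $\chi(s)=\mathbf E^*e^{is\eta_x}$ satisfies

$$|\chi(s)|\le\exp\{-pq(1-\cos s)\}.\tag{A.8}$$

Fix $\theta$. Give $x$ the weight $pq(1-\cos(f(x)+\theta))\le1/2$, and let $W$ be the total weight. Assign the units one at a time to the currently lightest of five classes. Each class then has weight at least $W/5-1/2$.

Sort the monomials of $P_1$, and those of $P_2$, by the set of classes they meet. This splits each polynomial into at most 16 orthogonal pieces. A product of two pieces is independent of the indicators of at least one class. Therefore

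$$\Big|\mathbf E^*P_1P_2\exp\Big\{i\sum_x(f(x)+\theta)\eta_x\Big\}\Big|\le C(\mathbf EP_1^2\,\mathbf EP_2^2)^{1/2}e^{-W/5}.$$

With $\theta'=\theta+\arg\varphi$ we have

$$W=mq(1-|\varphi|\cos\theta')\ge\frac m6\big((1-|\varphi|)+(1-\cos\theta')\big).$$

Integration over $\theta$ produces a factor $Cm^{-1/2}$, which cancels $1/b$ in (A.7). □

The Fourier–Stieltjes transform of $G$ is

$$\widehat G(t)=e^{-t^2/2}\Big(1+\frac{(q-p)\alpha+3\kappa}{6\tau}(it)^3\Big).$$

LEMMA 4. *Put $\ell'=\ell+\Gamma/n$. For $|t|\le\tau/\beta$,*

$$|\mathbf Ee^{itU_1}(1+itU_2)-\widehat G(t)|\le C\ell'|t|e^{-ct^2}.$$

PROOF. Use (A.7) with $m=n$ and $M=N$, and write $\mathscr I[F]=(2\pi b)^{-1}\int_{-\pi}^\pi F\,d\theta$. Put $s_x=tg_1(x)+\theta$, $v=\tau\theta$ and $\Pi=\prod_x\chi(s_x)$. Let $\Pi_x$ and $\Pi_{xy}$ be this product with the indicated factors omitted.

The norm $\|e^{i(uz+\theta)}-1\|_{\mathscr X}$ is at least $\sqrt{2/3}\,|u|$ and at least $|e^{i\theta}-1|-|u|$. So it is at least $c(|u|+|\theta|)$. By (A.8), all three products are bounded by $Ce^{-c(t^2+v^2)}$. Applying $\mathscr I$ to this bound, multiplied by a fixed power of $R=1+|t|+|v|$, gives at most $Ce^{-ct^2}$, with a smaller $c$.

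Let $\psi(s)=\mathbf E^*\eta_xe^{is\eta_x}=pq(e^{iqs}-e^{-ips})$. Then $|\psi(s)|\le pq|s|$ and, for all real $s$,

$$\psi(s)=pq\Big(is-\frac{q-p}2s^2\Big)\chi(s)+O\big(pq\min\{|s|^3,s^2\}\big),\tag{A.9}$$

$$\psi(s)=ipqs\chi(s)+O\big(pq\min\{s^2,|s|\}\big).\tag{A.10}$$

Direct summation over the population gives

$$pq\sum g_1(x)s_x=t,\qquad pq\sum g_1(x)s_x^2=\frac{\alpha t^2}\tau+2t\theta,\qquad pq\sum s_x^2=t^2+v^2.$$

Since $|s_x|\le R(1+|z(x)|)/\tau$, we also have

$$pq\sum|g_1(x)|\min\{|s_x|^3,s_x^2\}+pq\sum\min\{s_x^4,s_x^2\}\le CR^4\ell'.\tag{A.11}$$

As $Np=n$ is an integer, $\Pi$ is $2\pi$-periodic in $\theta$. Hence $\mathscr I[\sum\psi(s_x)\Pi_x]=-i\mathscr I[\partial_\theta\Pi]=0$. By (A.10) and $pq\sum s_x=\tau^2\theta$, this gives $\mathscr I[\theta\Pi]=O(n^{-1}e^{-ct^2})$.

Let $\phi(t)=\mathbf Ee^{itU_1}=\mathscr I[\Pi]$. From (A.9) and (A.11),

$$-i\phi'(t)=\mathscr I\Big[\sum g_1(x)\psi(s_x)\Pi_x\Big]=\Big(it-\frac{(q-p)\alpha t^2}{2\tau}\Big)\phi(t)+O(\ell'e^{-ct^2}).$$

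Solving this equation with $\phi(0)=1$, and using $\alpha^2\le\Gamma$, we obtain

$$\phi(t)=e^{-t^2/2}\Big(1+\frac{(q-p)\alpha}{6\tau}(it)^3\Big)+O(\ell'|t|e^{-ct^2}).\tag{A.12}$$

Next,

$$\mathbf EU_2e^{itU_1}=\mathscr I\Big[\sum_{\{x,y\}}g_2(x,y)\psi(s_x)\psi(s_y)\Pi_{xy}\Big].$$

Replace both factors $\psi$ by the main term of (A.10). By the Cauchy–Schwarz inequality, (A.1) and (A.11), the error inside $\mathscr I$ is at most $C\sqrt{\Gamma/n}\,R^3\sqrt{\ell'}\,e^{-c(t^2+v^2)}$. Because $g_2$ sums to zero,

$$(pq)^2\sum_{\{x,y\}}g_2(x,y)s_xs_y=\frac{N-1}N\cdot\frac{\kappa t^2}{2\tau}.$$

With (A.1) and (A.12), this yields

$$\mathbf EU_2e^{itU_1}=-\frac{\kappa t^2}{2\tau}e^{-t^2/2}+O(\ell'e^{-ct^2}).$$

Multiply by $it$ and add (A.12). □

PROOF OF THEOREM 1. *Step 1. Conditional decompositions.* For $0\le j\le J=\lfloor\log_2n\rfloor$ put

$$m_j=\lfloor n2^{-j}\rfloor,\qquad y_j=m_j/n,\qquad\varepsilon_j=\varepsilon(y_j).$$

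Then $m_J=1$ and $2^{-j-1}\le y_j\le2^{-j}$, so $\sum_j\sqrt{\varepsilon_j}\le C$.

Let $\mathscr F_j$ be generated by the $X_i$ with $m_j<i\le n$, and let $\mathscr Y_j$ be the population with these units removed. Write $\mathbf E_j$ and $\|\cdot\|_j$ for the conditional expectation and the conditional $L^2$ norm. Given $\mathscr F_j$, the units $X_1,\dots,X_{m_j},X_{n+1},\dots,X_N$ form a uniformly random ordering of $\mathscr Y_j$. Moreover, $|\mathscr Y_j|\ge\max\{2m_j,N/2\}$.

Decompose $T$, given $\mathscr F_j$, as a statistic of $X_1,\dots,X_{m_j}$. Let $A_j$ be the sum of its constant and linear terms, and let $B_j$ be its quadratic term. Thus

$$A_0=U_1,\qquad B_0=U_2,\qquad A_J=T,\qquad B_J=0.$$

Applying (2.2) conditionally and averaging, we get

$$\mathbf E(T-A_j)^2\le y_j^2\Gamma/n,\qquad\mathbf E(T-A_j-B_j)^2\le y_j^3\Gamma^2/n^2.$$

For $j\ge1$ put

$$a_j=A_j-A_{j-1},\qquad r_j=a_j+B_j-B_{j-1},\qquad b_j=\|a_j\|_j+\|B_{j-1}\|_j+\|B_j\|_j.$$

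Given $\mathscr F_j$, the statistics $A_{j-1}$ and $a_j$ have degree at most one, while $B_{j-1}$ and $r_j$ have degree at most two. Since $\mathbf EB_j^2\le\mathbf E(T-A_j)^2$, the preceding bounds give

$$\mathbf Eb_j^2\le Cy_j^2\Gamma/n,\qquad\mathbf E\|r_j\|_j\le C\Lambda y_j^{3/2}.\tag{A.13}$$

*Step 2. Random cut-offs.* Write $a_j=\mathbf E_ja_j+\sum_{i\le m_j}v_j(X_i)$, where $v_j$ is an $\mathscr F_j$-measurable function with zero sum over $\mathscr Y_j$. Put $V_j=\|v_j\|_{\mathscr Y_j}$. By (2.1), $\|a_j\|_j^2\ge m_jV_j^2/2$. Hence $\mathbf EV_j^2\le Cy_j\Gamma/n^2$. Define

$$w_j=\frac{\sqrt{\varepsilon_j}}{\sum_{l=1}^J\sqrt{\varepsilon_l}},\qquad\Theta_j=\frac{n^2}\Gamma\sum_{l=1}^j\frac{V_l^2}{w_l},\qquad\frac1{S_j}=96\Lambda(1+\Theta_j),$$

with $\Theta_0=0$. Then $S_j$ is $\mathscr F_j$-measurable and $S_j\le S_{j-1}\le S_*$. The increments $e_j=S_j^{-1}-S_{j-1}^{-1}$ satisfy

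$$\mathbf Ee_j\le C\Lambda y_j\varepsilon_j^{-1/2}.\tag{A.14}$$

For $|t|\ge1$ let $\mathscr D_j(t)\in\mathscr F_j$ be the event of Lemma 2 for $\mathscr Y_j$. For $|t|<1$ let $\mathscr D_j(t)$ be empty. Suppose that either $|t|\le S_j$ and $0\le s\le1$, or $|t|\le S_{j-1}$ and $s=0$. We claim that, outside $\mathscr D_j(t)$,

$$|\mathbf E_jP_1P_2e^{it(A_{j-1}+sa_j)}|\le C\|P_1\|_j\|P_2\|_je^{-cm_j\rho(u)}\tag{A.15}$$

for all $P_1,P_2$ of conditional degree at most two.

For $|t|<1$ this is the Cauchy–Schwarz inequality, because $m_j\rho(u)\le1$. Let $|t|\ge1$, and put $l=j$ in the first case and $l=j-1$ in the second. Up to an additive constant, the conditional linear kernel of $A_{j-1}+sa_j$ is

$$f=g_1+v_1+\dots+v_{j-1}+sv_j.$$

Since the weights sum to one, $\|f-g_1\|_{\mathscr Y_j}^2\le(V_1+\dots+V_l)^2\le\Gamma\Theta_l/n^2$. Also $|t|\Theta_l\le1/(96\Lambda)$. Therefore

$$t^2\|f-g_1\|_{\mathscr Y_j}^2\le\frac{\Gamma|t|}{96\mu n^{3/2}}\le\frac{\rho(u)}{32}.$$

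For $|u|\ge1/\beta$ the last step uses the second part of (A.2). For $|u|\le1/\beta$ it uses the first part, together with $\Gamma/\mu\le\sqrt n$ and $|t|/n\le u^2$.

Outside $\mathscr D_j(t)$, subadditivity now gives $d_{\mathscr Y_j}(tf)\ge\frac18\sqrt{2\rho(u)}$. By (A.3), $1-|\mathbf E_je^{itf(X_1)}|\ge\rho(u)/64$. Lemma 3 proves (A.15).

*Step 3. Smoothing and summation.* Let

$$K(t)=(1-|t|)\pi t\cot\pi t+|t|-i\pi t(1-|t|)\qquad(|t|<1),$$

and $K(t)=0$ otherwise. This function is bounded and Lipschitz on $\mathbb R$, with $K(0)=1$. Fix $x$, and put

$$h_S^\pm(y)=\frac12+\frac i{2\pi}\,\mathrm{p.v.}\!\int e^{it(y-x)}K(\pm t/S)\frac{dt}t.$$

Prawitz's (1972) inequality, applied to a point mass, states that

$$h_S^-(y)\le\mathbb I\{y\le x\}\le h_S^+(y)\qquad\text{for all }y\in\mathbb R\text{ and }S>0.$$

Define

$$H_j^\pm=h_{S_j}^\pm(A_j)+B_j\,(h_{S_j}^\pm)'(A_j).$$

Since $A_J=T$ and $B_J=0$, we have

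$$\mathbf EH_J^-\le\mathbf P\{T\le x\}\le\mathbf EH_J^+.\tag{A.16}$$

The two signs are treated alike, so we take the plus sign and omit it. With $\Psi_j(t)=e^{itA_j}(1+itB_j)$,

$$H_j-H_{j-1}=\frac i{2\pi}\int_{|t|\le S_*}e^{-itx}I_j(t)\,dt,$$

where

$$I_j(t)=\frac{K(t/S_j)}t(\Psi_j-\Psi_{j-1})+\frac{K(t/S_j)-K(t/S_{j-1})}t\Psi_{j-1}.$$

Both multipliers are $\mathscr F_j$-measurable. The first vanishes for $|t|>S_j$. The second vanishes for $|t|>S_{j-1}$ and is bounded by $C\min\{e_j,1/|t|\}$.

Differentiating $e^{it(A_{j-1}+sa_j)}(1+it(B_{j-1}-sa_j))$ in $s$ gives

$$\Psi_j-\Psi_{j-1}=itr_je^{itA_j}-t^2\int_0^1a_j(B_{j-1}-sa_j)e^{it(A_{j-1}+sa_j)}ds.$$

Outside $\mathscr D_j(t)$ we apply (A.15) to every term of $I_j(t)$. Since

$$\min\{e_j|t|,1\}\,b_j\le\sqrt{e_j|t|}\,b_j\le e_j+|t|b_j^2,$$

we obtain

$$|\mathbf E_jI_j(t)|\le C\big(\|r_j\|_j+|t|b_j^2+e_j\big)e^{-cy_jn\rho(u)}.\tag{A.17}$$

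On $\mathscr D_j(t)$ we use instead $|\Psi_j-\Psi_{j-1}|\le|t|(|a_j|+|B_j|+|B_{j-1}|)$, which gives

$$|\mathbf E_jI_j(t)|\le C\big(b_j+\sqrt{e_j/|t|}\big).\tag{A.18}$$

Take expectations and integrate over $|t|\le S_*$. By (A.4), (A.13) and (A.14), the contribution of (A.17) is at most

$$C\Lambda\big(y_j^{1/2}\varepsilon_j+\varepsilon_j+\varepsilon_j^{1/2}\big).$$

By the Cauchy–Schwarz inequality and (A.6), the contribution of (A.18) is at most

$$C(\mathbf Eb_j^2)^{1/2}\mu/\sqrt\Gamma+C(\mathbf Ee_j)^{1/2}\sqrt\Lambda\le C\Lambda\big(y_j+y_j^{1/2}\varepsilon_j^{-1/4}\big).$$

Since $\sqrt{y_j}\le\varepsilon_j\le2$, both contributions are at most $C\Lambda\sqrt{\varepsilon_j}$. Summing over $j$, we get

$$|\mathbf EH_J-\mathbf EH_0|\le C\Lambda.\tag{A.19}$$

*Step 4. The initial term.* The cut-off $S_0=1/(96\Lambda)$ is not random. Fourier inversion for $G$ and the Lipschitz property of $K$ give

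$$|\mathbf EH_0-G(x)|\le C\int_{|t|\le S_*}|\mathbf E\Psi_0(t)-\widehat G(t)|\frac{dt}{|t|}+\frac C{S_0}\int|\widehat G(t)|\,dt.$$

The last term is at most $C\Lambda$. By Lemma 4, the range $|t|\le\tau/\beta$ contributes at most $C\ell'$ to the first integral. In the remaining range, $\widehat G$ contributes at most $C\beta^2/\tau^2\le C\Lambda$. In that range Lemma 3 and (A.1) give

$$\frac{|\mathbf E\Psi_0(t)|}{|t|}\le C\Big(\frac\beta\tau+\sqrt{\frac\Gamma n}\Big)e^{-cn\rho(u)},$$

whose integral is at most $C\Lambda$ by (A.5). Thus $|\mathbf EH_0-G(x)|\le C(\ell+\Lambda)$, uniformly in $x$. Together with (A.16) and (A.19), this proves the theorem. □

PROOF OF THEOREM 2. We keep the conventions $n\le N/2$ and $g_1=z/\tau$. Since $\beta^2\le n$, we have $u\tau\ge1/\sqrt2$. Put

$$w_0=\min\Big\{\frac12,\frac{\Gamma u^2}{n\rho(u)}\Big\},\qquad M=\Big\lfloor\frac{w_0N}n\Big\rfloor,\qquad w=\frac{Mn}N,$$

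with $w_0=1/2$ if $\rho(u)=0$. By (3.3), $M\ge1$, and hence $w_0/2\le w\le w_0$.

Let $\theta$ be an argument of $\mathbf Ee^{iuZ}$. Write

$$uz(x)=\theta+2\pi k(x)+r(x),\qquad k(x)\in\mathbb Z,\quad|r(x)|\le\pi.$$

Then $\mathbf E(1-\cos r(X_1))=\rho(u)$, so $\mathbf Er^2(X_1)\le5\rho(u)\le5u^2/2$.

At least $3N/4$ units satisfy $|z|\le2$. Order them by the value of $r$ and form consecutive groups of $M$ units. There are at least $N/(2M)$ complete groups. So there is a group $\mathscr M$ on which $r$ varies by at most $4\pi M/N=4\pi w/n$. Define the centered functions

$$f=\frac{r-\mathbf Er(X_1)}{u\tau},\qquad h=\mathbb I_{\mathscr M}-\frac MN.$$

With $\nu=1-2(n-1)/(N-2)\in[0,1]$, put

$$Q=\sum_{i\le n}f(X_i)\sum_{i\le n}h(X_i)-\nu\sum_{i\le n}f(X_i)h(X_i).$$

This is the U-statistic with kernel

$$f(x)h(y)+f(y)h(x)+\frac2{N-2}\big(f(x)h(x)+f(y)h(y)\big).$$

The sum of this kernel over $y\ne x$ does not depend on $x$, so $Q$ has no linear part. Let

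$$T=U_1-a(Q-\mathbf EQ),\qquad a=(1-w+\nu M/N)^{-1}\le2.$$

Then $T$ has linear kernel $g_1$ and $\delta_3=0$. Moreover,

$$n\delta_2\le Cn^3\,\mathbf Ef^2(X_1)\,\mathbf Eh^2(X_1)\le Cnw\rho(u)/u^2\le C\Gamma.$$

Hence $\Gamma(T)\le C_0\Gamma$.

Let $\mathscr E$ be the event that exactly one sampled unit, say $Y$, lies in $\mathscr M$. Then

$$\mathbf P(\mathscr E)\ge w\Big(1-\frac{(M-1)(n-1)}{N-1}\Big)\ge\frac w2.$$

On $\mathscr E$ we have $\sum h(X_i)=1-w$ and $\sum f(X_i)h(X_i)=f(Y)-(M/N)\sum f(X_i)$. Therefore

$$T=\sum_{i\le n}(g_1-f)(X_i)+a\nu f(Y)+a\mathbf EQ.\tag{A.20}$$

The sum lies in a fixed arithmetic progression with step $2\pi/(u\tau)$. The term $a\nu f(Y)$ lies in a fixed interval of length at most $8\pi w/(nu\tau)$. Thus, on $\mathscr E$, the statistic lies in a union of short intervals of that length, one for each point of the progression.

Given $\mathscr E$, the terms of (A.20) involving $Y$ vary by at most $C$. The other $n-1$ units form a simple random sample from $\mathscr X\setminus\mathscr M$, and their contribution has variance at most $2n\mathbf E(g_1-f)^2(X_1)\le C$. By Chebyshev's inequality, $T$ lies in some interval of length $C$ with conditional probability at least $1/2$. That interval meets at most $Cu\tau$ short intervals. So one short interval has probability at least $cw/(u\tau)$.

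By (A.1) and $\Gamma\le n$, we have $|G'|\le C$ and $\tilde\sigma\ge1$. Comparing the probability of this short interval with the corresponding increment of $G$ gives

$$2\min\{\Delta,\Delta_1\}\ge\frac w{u\tau}\Big(c-\frac Cn\Big).$$

For $n\ge n_0$ this proves (3.4), because

$$\frac wu\ge\frac14\min\Big\{\frac1u,\frac{\Gamma u}{n\rho(u)}\Big\}\ge\frac14\cdot\frac u{u^2+n\rho(u)/\Gamma}.\qquad\square$$
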